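\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\bn{{\mathbb N}}
\def\br{{\mathbb R}}
\def\bz{{\mathbb Z}}
\def\bp{{\mathbb P}}
\def\be{{\mathbb E}}
\def\ii{{\mathrm i}}
\def\e{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\bf On random weights in an explicit iterative process for
total asymptotically quasi $I$-nonexpansive mappings:\\
pauses and Nikodym sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mukhamedov and Saburov asserted that their strong convergence theorem
for an explicit two-step process remains true for total asymptotically
quasi $I$-nonexpansive mappings. No prescribed sequence of weights
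makes this assertion true. We determine which independent random
weights do, subject to two regularity conditions on their laws.
We consider finite families in uniformly convex spaces with a common
fixed point, summable errors, a gauge of at most linear growth and one
compact member. Let $a_n$ and $b_n$ be the outer and inner step sizes.
The process converges almost surely to a common fixed point for all
such continuous families if and only if
$\sum\bp(a_n=0)\bp(b_{n+1}=0)=\infty$. For Lipschitz families the
exact condition is $\sum\bp(a_n+b_{n+1}\le\rho^n)=\infty$ for every
$\rho\in(0,1)$. The counterexamples lie in $\ell_2$. For identically
distributed weights the first condition is necessary already in the
Euclidean plane. The proof uses Nikodym sets. It shows that, for every
rule choosing positive steps at random or from the values already
computed, the modified Mann iteration of some continuous
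quasi-nonexpansive mapping of a disc converges to a non-fixed point
with probability as close to one as we wish.
\vskip 0.3cm\noindent
{\it Mathematics Subject Classification}: 47H09; 47H10; 47J26; 28A75
\end{abstract}

\section{Introduction}

Let $K$ be a nonempty closed convex subset of a real Banach space $X$.
We write $F(T)$ for the fixed point set of $T:K\to K$, and call $T$
compact if it takes bounded sets to relatively compact sets. A
\emph{gauge} is a strictly increasing continuous function
$\phi:\br^+\to\br^+$ with $\phi(0)=0$.

\begin{definition}\label{defquasi}
Let $T,I:K\to K$. The mapping $T$ is called:
\begin{itemize}
\item[(i)] quasi-nonexpansive, if $F(T)\ne\emptyset$ and
$\|Tx-p\|\le\|x-p\|$ for $x\in K$, $p\in F(T)$;
\item[(ii)] total asymptotically quasi $I$-nonexpansive, if
$F(T)\cap F(I)\ne\emptyset$ and there are a gauge $\phi$ and
nonnegative sequences $\mu_n,\lambda_n\to0$ such that
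\begin{equation}\label{quasi}
\|T^nx-p\|\le\|I^nx-p\|+\mu_n\phi(\|I^nx-p\|)+\lambda_n
\end{equation}
for $x\in K$, $p\in F(T)\cap F(I)$ and $n\ge1$;
\item[(iii)] total asymptotically quasi-nonexpansive, if {\rm(ii)}
holds when $I$ is the identity.
\end{itemize}
\end{definition}

The word ``quasi'' is dropped when the inequalities compare the images
of two arbitrary points of $K$.

Schu \cite{Schu} introduced the modified Mann iteration
\begin{equation}\label{mann}
x_{n+1}=(1-a_n)x_n+a_nT^nx_n
\end{equation}
for asymptotically nonexpansive mappings. Chidume and Ofoedu \cite{CO}
studied a version for finite families of total asymptotically
nonexpansive mappings. Mukhamedov and Saburov \cite{MS} extended it to
two families $\{T_i\}_{i=1}^m$, $\{I_i\}_{i=1}^m$:
\begin{equation}\label{scheme}
\left\{\begin{array}{l}
x_1\in K,\\[1mm]
y_n=\beta_{0n}x_n+\sum_{i=1}^m\beta_{in}I_i^nx_n,\\[1mm]
x_{n+1}=\alpha_{0n}x_n+\sum_{i=1}^m\alpha_{in}T_i^ny_n.
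\end{array}\right.
\end{equation}
The \emph{weights} $\alpha_n=(\alpha_{jn})_{j=0}^m$ and
$\beta_n=(\beta_{jn})_{j=0}^m$ are probability vectors. We fix
$m\ge1$ and put
\[
a_n=1-\alpha_{0n},\qquad b_n=1-\beta_{0n}.
\]
We speak of an \emph{outer pause} when $a_n=0$ and of an
\emph{inner pause} when $b_n=0$.

\begin{definition}
Continuous mappings $T_i,I_i:K\to K$, $1\le i\le m$, form an
admissible system if:
\begin{itemize}
\item[(i)] $X$ is uniformly convex,
$F=\bigcap_i(F(T_i)\cap F(I_i))\ne\emptyset$, and one of the $2m$
mappings is compact;
\item[(ii)] each $I_i$ is total asymptotically quasi-nonexpansive and
each $T_i$ is total asymptotically quasi $I_i$-nonexpansive;
\item[(iii)] all the sequences $\mu_n,\lambda_n$ involved are
summable, and all the gauges satisfy $\phi(t)=O(t)$ as $t\to\infty$.
\end{itemize}
The system is Lipschitz if each of the $2m$ mappings is Lipschitz.
No uniform bound on the Lipschitz constants of their powers is required.
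\end{definition}

Theorem 3.7 of \cite{MS} has these hypotheses without the word
``quasi''. It states that \eqref{scheme} converges strongly to a point
of $F$ when all weights are bounded away from $0$ and $1$. The paper
\cite{MS} closes by asserting that its theorems extend to the quasi
class. A statement of the same kind appears in the abstract of
\cite{SU}.

The difficulty is that uniform convexity gives only
$x_n-T_i^ny_n\to0$. To obtain a fixed point one has to compare two
consecutive powers at the same point. For the quasi classes this is
usually achieved by a condition on all powers at once. For instance,
Liu \cite{Liu} assumes $\|T^nx-T^ny\|\le L\|x-y\|^\theta$ with $L$ and
$\theta$ independent of $n$.

All our counterexamples have the following form. Let $K$ be the closed
ball of radius $2$ about $0$ in a real Hilbert space. We call $(T,I)$
a \emph{test pair} if $I$ is a linear isometry, $T:K\to K$ is
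continuous and compact, and
\[
\|Tx\|\le\|x\|\quad(x\in K),\qquad F(T)=\{0\}.
\]
Then $T_i=T$, $I_i=I$ is an admissible system with
$\mu_n=\lambda_n=0$, and \eqref{scheme} becomes
\begin{equation}\label{pair}
y_n=(1-b_n)x_n+b_nI^nx_n,\qquad x_{n+1}=(1-a_n)x_n+a_nT^ny_n.
\end{equation}

{\bf Example 1.} Let $1\ge s_1\ge s_2\ge\dots>0$. We give one test
pair in the Euclidean plane $\mathbb C$, and one starting point, such
that \eqref{pair} has a nonzero limit for \emph{all} $a_n\in[0,1]$ and
\emph{all} $b_n\in[s_n,1]$.

Let $Iz=\bar z$ and $\ell=\{1+t(1+\ii):t\ge0\}$. Put $w(r)=r$ for
$0\le r\le1$. For $1\le r\le2$ let $w(r)$ be the point of $\ell$ of
modulus $r$. Put $\theta_0=\pi$ and $\theta_n=2^{-n-1}s_n$ for
$n\ge1$. Define $\psi:[0,\pi]\to[0,\pi]$ by $\psi(0)=0$,
$\psi(\pi)=\pi$, $\psi(\theta_n)=\theta_{n-1}$, and by affine
interpolation between consecutive points $\theta_n$. This function is
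continuous and nondecreasing, and its $n$th iterate equals $\pi$ on
$[\theta_n,\pi]$. Set
\[
T\big(\pm w(r)e^{-\ii\theta}\big)=\mp w(r)e^{-\ii\psi(\theta)},
\qquad 0\le r\le2,\quad 0\le\theta\le\pi.
\]
The two choices of sign agree where they overlap, so $T$ is well
defined and continuous. We have $|Tz|=|z|$, and $F(T)=\{0\}$ because
$0\le\psi(\theta)-\theta<\pi$.

Take $x_1=1+(1+\ii)/2$, and suppose that $x_n=1+t_n(1+\ii)$ with
$2^{-n}\le t_n\le1/2$. If $n$ is even, then $y_n=x_n=T^ny_n$, so
$x_{n+1}=x_n$. If $n$ is odd, then $y_n=1+t_n+\ii t_n(1-2b_n)$ lies
below the line containing $\ell$, at distance $\sqrt2\,b_nt_n$ from
it. Hence $y_n=w(|y_n|)e^{-\ii\theta}$ with $0<\theta<\pi$ and
$2\theta\ge\sqrt2\,b_nt_n$. Thus $\theta\ge\theta_n$, and
\[
T^ny_n=w(|y_n|)=1+t'(1+\ii)
\]
for some $t'>0$. From $1+t_n\le|y_n|\le|x_n|$ and $|y_n|\le1+2t'$ we
get $t_n/2\le t'\le t_n$. In both cases $x_{n+1}\in\ell$ and
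$t_n/2\le t_{n+1}\le t_n$. So $x_n$ converges to a point of $\ell$,
which is not fixed by $T$.

If $s_n=\rho^n$ with $0<\rho<1$, then $\psi$ is Lipschitz. Since
$\arg w(r)$ is Lipschitz, so is $T$. Taking $\rho$ to be the lower
bound for the weights in \cite{MS}, we see that the closing assertion
of \cite{MS} fails for its Theorem 3.7.

\medskip

The aim of this paper is to find out whether another choice of weights
can repair the assertion, with no further hypothesis on the mappings.
Prescribed weights cannot, even if pauses are allowed
(Theorem \ref{plane}). Suitable random weights can.

\begin{definition}\label{regular}
Random weights are regular if the vectors
$\alpha_1,\beta_1,\alpha_2,\beta_2,\dots$ are independent and there
is $c\in(0,1/2)$ such that, for all $n$,
\begin{itemize}
\item[(R1)] $\bp(\min_j\alpha_{jn}\ge c)\ge c$ and
$\bp(\min_j\beta_{jn}\ge c)\ge c$;
\item[(R2)] $\bp(b_n\le s)\ge c\,\bp(b_{n+1}\le s)$ for $0\le s<c$.
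\end{itemize}
\end{definition}

If the laws of $\alpha_n$ and $\beta_n$ do not depend on $n$, then
(R2) is automatic, and (R1) says only that each vector has all entries
positive with positive probability.

Our main result, Theorem \ref{main}, concerns regular weights. They
give almost sure convergence to a common fixed point for every
admissible system exactly when
\begin{equation}\label{condC}
\sum_{n=1}^\infty\bp(a_n=0)\,\bp(b_{n+1}=0)=\infty.
\end{equation}
In words, an outer pause must be followed immediately by an inner
pause infinitely often. For Lipschitz systems exponentially short
steps may replace pauses, and the exact condition is
\begin{equation}\label{condL}
\sum_{n=1}^\infty\bp(a_n+b_{n+1}\le\rho^n)=\infty
\qquad\text{for every }\rho\in(0,1).
\end{equation}

In the lower bounds the mapping recovers the exponent $n$ from the
point to which it is applied. In $\ell_2$ a new coordinate is
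available for this purpose at every step. In the plane one might
expect steps uniformly distributed on $(0,1)$ to prevent it, since
they spread the iterate over a whole segment issuing from its previous
position. Theorem \ref{plane} shows that they do not. A Nikodym set
lets us direct these segments so that they miss a set carrying almost
all the previous positions. The theorem covers adaptive steps and
random starting points as well.

The deterministic part of our convergence proof (Lemma \ref{determ})
follows \cite{MS}. Random pauses are the standard way to remove
periodicity from a Markov chain \cite{LPW}, and random activation in
fixed point algorithms is studied in \cite{CP}. We know of no earlier
criterion of the type \eqref{condC} or \eqref{condL}, and of no
earlier use of Nikodym sets for these iterations.

\section{Preliminaries}

We shall use the following known results. The first is the extension
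of Schu's lemma to several sequences.

\begin{lemma}[{\cite[Lemma 3.2]{MS}}]\label{schu}
Let $X$ be uniformly convex, $c>0$, and let $(w_{jn})_{j=0}^m$ be
probability vectors with all entries at least $c$. If $v_{jn}\in X$
satisfy $\|\sum_jw_{jn}v_{jn}\|\to d$ and
$\limsup_n\|v_{jn}\|\le d$ for every $j$, then
$\|v_{in}-v_{jn}\|\to0$ for all $i,j$.
\end{lemma}

\begin{lemma}[L\'evy; see {\cite[12.15]{W}}]\label{levy}
Let $\{\mathcal G_k\}$ be a filtration and $G_k\in\mathcal G_{k+1}$.
If $\sum_k\bp(G_k\mid\mathcal G_k)=\infty$ almost surely, then almost
surely infinitely many $G_k$ occur.
\end{lemma}

\begin{lemma}[Nikodym \cite{N}]\label{nikodym}
Every square in $\br^2$ has a subset $N$ of full Lebesgue measure such
that each $w\in N$ lies on a line meeting $N$ only at $w$.
\end{lemma}

\begin{lemma}[Jankov--von Neumann; see {\cite[18.1 and 21.10]{Ke}}]
\label{selection}
Let $Z\subset\br^2\times\br^2$ be a Borel set and let $A$ be its
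projection on the first factor. There is a Lebesgue measurable
$v:A\to\br^2$ with $(w,v(w))\in Z$ for every $w\in A$.
\end{lemma}

\begin{lemma}[Dugundji \cite{D}; Kirszbraun, see \cite{BL}]
\label{extension}
Let $A$ be a closed subset and $Y$ a closed convex subset of a Hilbert
space $H$. Every continuous mapping $A\to Y$ has a continuous
extension $H\to Y$, and every Lipschitz mapping $A\to Y$ has a
Lipschitz extension $H\to Y$.
\end{lemma}

In a Hilbert space, $\Pi_r$ denotes the nearest point projection onto
the closed ball of radius $r\ge0$ about $0$. It satisfies
$\|\Pi_rv-\Pi_{r'}v'\|\le|r-r'|+\|v-v'\|$.

\section{Main results}

We first prove that \eqref{condC} and \eqref{condL} are sufficient,
and then construct the counterexamples. Given $c>0$, call a
probability vector \emph{full} if all its entries are at least $c$.

\begin{lemma}\label{determ}
Consider \eqref{scheme} for an admissible system and an arbitrary
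sequence of weights. Let $U$ range over the $2m$ mappings.
\begin{itemize}
\item[(i)] The limit $\lim_n\|x_n-p\|$ exists for every $p\in F$. All
the points $x_n$, $y_n$, $U^kx_n$, $U^ky_n$ $(n,k\ge1)$ lie in one
bounded set.
\item[(ii)] Along any subsequence on which $\alpha_n$ is full,
$T_i^ny_n-x_n\to0$ for all $i$.
\item[(iii)] Along any subsequence on which $\alpha_n$ and $\beta_n$
are full, $I_i^nx_n-x_n\to0$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Each gauge is bounded by a multiple of $1+t$. By \eqref{quasi} there
is therefore a summable sequence $\gamma_n\ge0$ such that
\begin{equation}\label{basic}
1+\|U^nx-p\|\le(1+\gamma_n)(1+\|x-p\|),\qquad x\in K,\ p\in F.
\end{equation}
By convexity of the norm,
\begin{align*}
1+\|y_n-p\|&\le(1+\gamma_n)(1+\|x_n-p\|),\\
1+\|x_{n+1}-p\|&\le(1+\gamma_n)^2(1+\|x_n-p\|).
\end{align*}
Thus $(1+\|x_n-p\|)\prod_{k<n}(1+\gamma_k)^{-2}$ is nonincreasing,
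and (i) follows.

Fix $p\in F$ and put $d=\lim\|x_n-p\|$. The upper limits of
$\|y_n-p\|$, $\|T_i^ny_n-p\|$ and $\|I_i^nx_n-p\|$ are at most $d$.
Lemma \ref{schu}, applied to the convex combination $x_{n+1}-p$, gives
(ii). Along such a subsequence $\|T_1^ny_n-p\|\to d$, so \eqref{basic}
forces $\|y_n-p\|\to d$. If $\beta_n$ is full too, Lemma \ref{schu}
applied to $y_n-p$ gives (iii).
\end{proof}

\begin{theorem}\label{convergence}
Let the system be admissible and the weights regular. Suppose that
either \eqref{condC} holds, or the system is Lipschitz and
\eqref{condL} holds. Then, for every $x_1\in K$, the process
\eqref{scheme} almost surely converges strongly to a point of $F$.
\end{theorem}

\begin{proof}
In the first case put $s_n=0$. In the second, let $L\ge1$ be a common
Lipschitz constant of the $2m$ mappings, and put $s_n=\rho^n$ with
$0<\rho<\min\{c,1/L\}$. In both cases
\[
\pi_n:=\bp(a_n\le s_n)\,\bp(b_{n+1}\le s_n)
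\quad\text{satisfies}\quad\sum_n\pi_n=\infty.
\]
We introduce four quantities, and for each an event on which the
process tests it:
\begin{align*}
d_n^1&=\max_i\|I_i^nx_n-x_n\|,&
G_n^1&=\{\alpha_n,\beta_n\text{ full}\},\\
d_n^2&=\max_i\|T_i^nx_n-x_n\|,&
G_n^2&=\{b_n\le s_n,\ \alpha_n\text{ full}\},\\
d_n^3&=\max_i\|I_i^{n+1}x_n-x_n\|,&
G_n^3&=\{a_n\le s_n,\ \alpha_{n+1},\beta_{n+1}\text{ full}\},\\
d_n^4&=\max_i\|T_i^{n+1}x_n-x_n\|,&
G_n^4&=\{a_n,b_{n+1}\le s_n,\ \alpha_{n+1}\text{ full}\}.
\end{align*}
Regularity gives $\bp(G_n^j)\ge c^2\pi_n$ for each $j$; condition (R2)
is used for $j=2$.

We claim that, for every realization of the weights,
\begin{equation}\label{tested}
d_n^j\,\mathbf 1_{G_n^j}\to0,\qquad j=1,2,3,4.
\end{equation}
Let $D$ be the diameter of the bounded set in Lemma \ref{determ}(i).
Then $\|y_n-x_n\|\le Db_n$ and $\|x_{n+1}-x_n\|\le Da_n$. Hence $x_n$
is within $2Ds_n$ of $y_n$ on $G_n^2$, of $x_{n+1}$ on $G_n^3$, and of
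both $x_{n+1}$ and $y_{n+1}$ on $G_n^4$. In the first case these
points coincide with $x_n$. In the second, replacing one of them by
$x_n$ changes its image under any power of order at most $n+1$ by at
most $2DL^{n+1}\rho^n$, which tends to $0$. So \eqref{tested} follows
from Lemma \ref{determ}(ii),(iii).

Let $\mathcal F_n$ be generated by $\alpha_k,\beta_k$, $k<n$. The
quantities $d_n^j$ are $\mathcal F_n$-measurable, while the events
$G_n^j\in\mathcal F_{n+2}$ are independent of $\mathcal F_n$. Let
$j(n)$ be the least index maximizing $d_n^j$, and put
$G_n=\bigcup_j(\{j(n)=j\}\cap G_n^j)$. Then
\[
G_n\in\mathcal F_{n+2},\qquad \bp(G_n\mid\mathcal F_n)\ge c^2\pi_n.
\]
The series $\sum\pi_n$ diverges over the even or over the odd indices.
Lemma \ref{levy}, applied to those indices, shows that almost surely
infinitely many $G_n$ occur.

Fix such a realization. By \eqref{tested}, $\max_jd_n^j\to0$ along a
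subsequence. Along it,
\[
U^nx_n-x_n\to0,\qquad U(U^nx_n)-x_n\to0
\]
for each of the $2m$ mappings $U$. One of them is compact, so the
second relation lets us pass to a further subsequence on which
$x_n\to x^*\in K$. Continuity now gives $Ux^*=x^*$ for every $U$.
Thus $x^*\in F$, and Lemma \ref{determ}(i) with $p=x^*$ shows that the
whole sequence converges to $x^*$.
\end{proof}

For the counterexamples we need to prescribe different powers of one
mapping on different sets. The next lemma does this with a repelling
orbit of period two, which releases a point after a chosen delay.

\begin{lemma}\label{delay}
Let $K$ be the closed ball of radius $2$ about $0$ in a Hilbert space,
and let $\Lambda\ge4$. Let $\sigma$ be a bi-Lipschitz mapping of
$\br/8\bz$ onto the unit circle of a two-dimensional subspace, and put
\[
\Sigma=\{r\sigma(t):0\le r\le2,\ 0\le t\le5\}.
\]
Let $\Gamma:[0,2]\times[1,2]\to K$ be a Lipschitz function of the
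point $r\sigma(t)$, with $\|\Gamma(r,t)\|\le r$, and with
$\Gamma(r,t)\notin\Sigma$ for $r>0$. Let $E\subset K\setminus\Sigma$
be compact, and let $S:E\to K$ be continuous, with $\|Sx\|\le\|x\|$
and $Sx\ne x$ on $E$.

Then $S$ extends to a continuous compact mapping $T:K\to K$ with
$\|Tx\|\le\|x\|$, $F(T)=\{0\}$ and
\begin{equation}\label{release}
T^{n-1}\big(r\sigma(\Lambda^{2-n}t)\big)=\Gamma(r,t),
\qquad n\ge2,\ 0\le r\le2,\ 1\le t\le2.
\end{equation}
If $S$ is Lipschitz, then $T$ can be taken Lipschitz.
\end{lemma}

\begin{proof}
Define $S$ on four closed sectors of $\Sigma$ by
\begin{align*}
&S(r\sigma(t))=r\sigma(3+\Lambda t),\quad
S(r\sigma(3+t))=r\sigma(\Lambda t),&&0\le t\le2/\Lambda,\\
&S(r\sigma(t))=S(r\sigma(3+t))=\Gamma(r,t),&&1\le t\le2.
\end{align*}
On each sector $S$ is Lipschitz, does not increase the norm, and fixes
only $0$. For $x,x'$ in different sectors, $\|x-x'\|$ is at least a
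fixed positive multiple of $\|x\|+\|x'\|$. So $S$ is Lipschitz on the
union of the sectors. After $n-2$ applications of $S$, the point
$r\sigma(\Lambda^{2-n}t)$ reaches $r\sigma(t)$ or $r\sigma(3+t)$.
Hence every extension of $S$ satisfies \eqref{release}.

Let $A$ be the union of $E$ and the four sectors. It is compact and
contains $0$. Since $E$ is at positive distance from $\Sigma$, the
mapping $S$ is continuous on $A$, and it is Lipschitz on $A$ if it is
Lipschitz on $E$. The closed convex hull $Y$ of $S(A)$ is compact and
contains $0$. By Lemma \ref{extension}, extend $S$ to
$\widetilde S:K\to Y$, and put
\[
Tx=\Pi_{r(x)}\widetilde Sx,\qquad r(x)=\frac{\|x\|}{1+\dist(x,A)}.
\]
Then $T(K)\subset Y$, $T=S$ on $A$, and $\|Tx\|<\|x\|$ outside $A$.
Moreover $T$ is continuous, and it is Lipschitz when $\widetilde S$ is.
\end{proof}

\begin{theorem}\label{hilbert}
Let the weights be regular and let $H$ be an infinite-dimensional real
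Hilbert space.
\begin{itemize}
\item[(i)] If \eqref{condC} fails, there are a test pair in $H$ and a
starting point for which \eqref{pair} converges to a unit vector with
positive probability.
\item[(ii)] If \eqref{condL} fails, there is such a pair with $T$
Lipschitz.
\end{itemize}
\end{theorem}

\begin{proof}
Choose an orthonormal system consisting of $u$, $e_n$ $(n\ge0)$ and
$f_k$ $(k\in\bz)$, and a plane orthogonal to it. Let $\sigma$
parametrize the unit circle of this plane at constant speed. Define
$If_k=f_{k+1}$, and let $I$ be the identity on the orthogonal
complement of the $f_k$. Put
\[
\e_n=4^{-n-1},\qquad z_n=u+\e_n(u+e_n+f_0),\qquad n\ge0.
\]
We shall make \eqref{pair} follow the auxiliary process
\[
\hat x_1=z_0,\qquad \hat y_n=(1-b_n)\hat x_n+b_nI^n\hat x_n,\qquad
\hat x_{n+1}=(1-a_n)\hat x_n+a_nz_n.
\]
The point $\hat x_n$ is a convex combination of $z_0,\dots,z_{n-1}$.
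With $h_n=\<\hat x_n,f_0\>$ we therefore have
\begin{equation}\label{coords}
\begin{gathered}
\hat y_n=\hat x_n+b_nh_n(f_n-f_0),\qquad \<\hat y_n,u\>=1+h_n,\\
\e_{n-1}\le h_n\le\tfrac14,\qquad \|\hat y_n-u\|\le\sqrt3\,h_n.
\end{gathered}
\end{equation}

{\it Step 1: an event of positive probability.} The variables
$\zeta_n=a_n+b_{n+1}$ are independent, and $\bp(\zeta_n\ge c)\ge c$.
In case (i), $\sum\bp(\zeta_n=0)<\infty$, so with positive probability
all $\zeta_n$ are positive. Choosing $s_n>0$ with
$\sum\bp(0<\zeta_n<s_n)$ small enough, we obtain
\begin{equation}\label{positive}
\bp(\zeta_n\ge s_n\text{ for all }n)>0.
\end{equation}
In case (ii), $\sum\bp(\zeta_n\le\rho^n)<\infty$ for some
$\rho\in(0,c)$. Each term is at most $1-c$, so \eqref{positive} holds
with $s_n=\rho^n$.

Next, $h_{n+1}=(1-a_n)h_n+a_n\e_n$, where $a_n$ is independent of
$h_n$ and $\be a_n\ge c^2$. Hence
$\be h_{n+1}\le(1-c^2)\be h_n+\e_n$, and $\be h_n$ decays
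geometrically. So $\sum\kappa^{-n}h_n<\infty$ almost surely for some
$\kappa\in(0,1)$. For a large constant $C$, the event
\[
\Omega_0=\{\zeta_n\ge s_n\text{ and }h_n\le C\kappa^n
\text{ for all }n\}
\]
thus has positive probability.

{\it Step 2: the point $\hat y_n$ determines $n$.} Let $E_n$ be the
closure of the set of values of $\hat y_n$ on $\Omega_0$. It is a
compact subset of a finite-dimensional subspace. By \eqref{coords} the
sets $E_n$ shrink to $u$ and do not contain it. So
$E=\{u\}\cup\bigcup_nE_n$ is a compact subset of $K\setminus\Sigma$.

Let $k>n$, $y\in E_n$ and $y'\in E_k$. The vector $y$ is orthogonal to
$e_{k-1}$ and $f_k$, whereas
\[
\<\hat y_k,e_{k-1}+f_k\>=a_{k-1}\e_{k-1}+b_kh_k
\ge\e_{k-1}\zeta_{k-1}.
\]
Comparing these coordinates, and also the coordinates along $u$, gives
\begin{equation}\label{separation}
\|y-y'\|\ge\tfrac12\,4^{-k}s_{k-1},\qquad
\|y-y'\|\ge4^{-n}-C\kappa^k.
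\end{equation}
In particular the $E_n$ are disjoint, and each is relatively open in
$E$. In case (i) put $\Lambda=4$. In case (ii) choose an integer
$M\ge1$ with $C\kappa^{Mn}\le4^{-n}/2$ for all $n\ge1$, and put
$\Lambda=2(4/\rho)^M$. Use the first inequality in \eqref{separation}
when $k<Mn$ and the second when $k\ge Mn$. In case (ii) this yields
\begin{equation}\label{expsep}
\dist(E_n,E_k)\ge\Lambda^{-n},\qquad k>n.
\end{equation}

{\it Step 3: the mapping.} Define a curve $g:[1,2]\to H$ by $g(1)=u$
and $g(1+\e_n)=z_n$, affinely between consecutive nodes and constantly
after $1+\e_0$. It is Lipschitz, it is orthogonal to $\Sigma$, and
$\|g\|\ge1$. Put $\Gamma(r,t)=\Pi_rg(t)$. For $r\le1$ this equals
$rg(t)/\|g(t)\|$, so $\Gamma$ satisfies the hypotheses of Lemma
\ref{delay}. Define $Su=\sigma(0)$, $Sy=z_1$ for $y\in E_1$, and
\[
Sy=\|y\|\,\sigma\big(\Lambda^{2-n}(1+\e_n)\big),
\qquad y\in E_n,\ n\ge2.
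\]
For $y\in E_n$ we have $\|y\|\ge1+\e_{n-1}>\|z_n\|$. Hence $S$ is
continuous on $E$, does not increase the norm, and has no fixed point.
In case (ii), if $y\in E_n$, $y'\in E_k$ and $2\le n<k$, the arguments
of $\sigma$ differ by at most
$2\Lambda^{2-n}\le2\Lambda^2\|y-y'\|$, by \eqref{expsep}. Since $E_1$
is at positive distance from the rest of $E$, the mapping $S$ is then
Lipschitz.

Let $T$ be given by Lemma \ref{delay}. By \eqref{release}, $T^n=z_n$
on $E_n$ for every $n\ge1$. If $x_1=z_0$, induction shows that
$x_n=\hat x_n$ and $y_n=\hat y_n$ on $\Omega_0$. On this event
$\|x_n-u\|\le\sqrt3\,h_n\to0$.
\end{proof}

We now turn to the Euclidean plane, where $K$ is the closed disc of
radius $2$. The next lemma replaces the supply of new coordinates. It
makes no assumption on the measure, which may have both singular and
absolutely continuous parts.

\begin{lemma}\label{escape}
Let $\nu$ be a Borel measure of mass at most one on a compact set
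$Q\subset K\setminus\{0\}$, and let $\e,\eta>0$. There are a compact
set $E\subset Q$ with $\nu(Q\setminus E)<\eta$ and a continuous
mapping $z:E\to K$ such that, for every $x\in E$,
\[
|z(x)-x|\le\e,\qquad |z(x)|<|x|,\qquad
(1-a)x+az(x)\notin E\quad(0<a\le1).
\]
\end{lemma}

\begin{proof}
Take $N\subset[-3,3]^2$ from Lemma \ref{nikodym}, and a compact
$N_0\subset N$ whose complement in the square has area less than
$\eta/2$. Consider
\[
Z=\{(w,v):w\in N_0,\ |v|=1,\ w+sv\notin N_0\text{ for all }s\ne0\}.
\]
Its complement in $N_0\times\{|v|=1\}$ is a countable union of compact
sets, as one sees by restricting to $1/k\le|s|\le k$. So $Z$ is Borel,
and it projects onto $N_0$. By Lemma \ref{selection} and Lusin's
theorem, there are a compact $N_1\subset N_0$, whose complement in the
square has area less than $\eta$, and a continuous field of unit
vectors $v$ on $N_1$ such that
\begin{equation}\label{lines}
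w+sv(w)\notin N_1,\qquad w\in N_1,\ s\ne0.
\end{equation}

Fix $x\in Q$. By \eqref{lines}, the closed set
$\{w\in N_1:\<x,v(w)\>=0\}$ meets each line perpendicular to $x$ at
most once. It therefore has area zero. Consequently the conditions
\begin{equation}\label{good}
x-\tau\in N_1,\qquad \<x,v(x-\tau)\>\ne0
\end{equation}
hold for all $\tau\in[0,1]^2$ outside a set of area at most that of
$[-3,3]^2\setminus N_1$. By Fubini's theorem there is a $\tau$ for
which \eqref{good} fails only on a set of $x$ of $\nu$-measure less
than $\eta$. Choose a compact $E\subset Q$ on which \eqref{good} holds,
with $\nu(Q\setminus E)<\eta$. With $h=\min\{1,\e/2\}$, put
\[
z(x)=x-h\<x,v(x-\tau)\>\,v(x-\tau).
\]
Then $0<|z(x)-x|\le\e$ and
$|z(x)|^2=|x|^2-h(2-h)\<x,v(x-\tau)\>^2<|x|^2$. The last assertion
follows from \eqref{lines}, because $E-\tau\subset N_1$.
\end{proof}

By a \emph{step rule with prescribed pauses} for \eqref{mann} we mean
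the following. A probability space $(\Omega,\bp)$ and a nonrandom set
$J\subset\bn$ are given. For $n\notin J$ we put $a_n=0$. For $n\in J$
the step $a_n\in(0,1]$ is a given jointly measurable function of
$\omega\in\Omega$ and of the points $x_k,T^kx_k$ with $k\in J$,
$k\le n$. This includes every deterministic sequence in $[0,1]$, and
every random sequence in $(0,1]$, independent or not.

\begin{theorem}\label{plane}
Let a step rule with prescribed pauses and a random starting point
$x_1:\Omega\to K\setminus\{0\}$ be given. For every $\eta\in(0,1)$
there is a continuous mapping $T:K\to K$, with $|Tx|\le|x|$ and
$F(T)=\{0\}$, such that with probability at least $1-\eta$ the
iteration \eqref{mann} converges to a nonzero point within distance
$\eta$ of $x_1$.
\end{theorem}

\begin{proof}
Some ray from the origin contains $x_1$ with probability zero. We can
therefore choose a bi-Lipschitz parametrization $\sigma$ of the unit
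circle by $\br/8\bz$ such that
\[
W=\{r\sigma(t):0<r\le2,\ 6<t<7\}
\]
contains $x_1$ with probability greater than $1-\eta/2$. Choose a
compact $Q_1\subset W$ with the same property. Put
$\Omega_1=\{x_1\in Q_1\}$, $\hat x_1=x_1$ and $\e_0=\eta$.

{\it Step 1: an auxiliary process.} Suppose that compact sets
$E_1,\dots,E_{n-1}$ have been chosen, together with an event
$\Omega_n$ and a random point $\hat x_n$ on it. Suppose that
$\hat x_n$ takes values in a compact set $Q_n\subset K$ disjoint from
the compact set
\[
B_n=(K\setminus W)\cup E_1\cup\dots\cup E_{n-1}.
\]
Put $\e_n=\min\{\e_{n-1}/2,\ \dist(Q_n,B_n)/4\}$. If $n\notin J$, set
$E_n=\emptyset$, $Q_{n+1}=Q_n$, $\Omega_{n+1}=\Omega_n$ and
$\hat x_{n+1}=\hat x_n$.

If $n\in J$, apply Lemma \ref{escape} to the measure
$\nu(A)=\bp(\Omega_n\cap\{\hat x_n\in A\})$ on $Q_n$, with parameters
$\e_n$ and $\eta2^{-n-2}$. This gives $E_n\subset Q_n$ and
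$z_n:E_n\to K$. By the choice of $\e_n$, the values of $z_n$ lie in
$W$. On $\Omega_n\cap\{\hat x_n\in E_n\}$, let $\hat a_n$ be the step
which the rule assigns to $\omega$ and the points
$\hat x_k,z_k(\hat x_k)$, $k\in J$, $k\le n$. Put
\[
\hat x_{n+1}=(1-\hat a_n)\hat x_n+\hat a_nz_n(\hat x_n).
\]
This point is within $\e_n$ of $Q_n$, so it is outside $B_n$. It is
outside $E_n$ because $\hat a_n>0$. By inner regularity there is a
compact set
\[
Q_{n+1}\subset\{x\in K:\dist(x,Q_n)\le\e_n\}\setminus B_{n+1}
\]
such that
$\Omega_{n+1}=\Omega_n\cap\{\hat x_n\in E_n,\ \hat x_{n+1}\in Q_{n+1}\}$
satisfies $\bp(\Omega_n\setminus\Omega_{n+1})<\eta2^{-n-1}$. This
completes the induction. The event $\Omega_\infty=\bigcap_n\Omega_n$
has probability at least $1-\eta$.

{\it Step 2: the mapping.} For $k\ge n$, every point of $Q_k$ is
within $\sum_{j\ge n}\e_j\le2\e_n$ of $Q_n$. Hence
\[
\dist(Q_k,B_n)\ge2\e_n,\qquad k\ge n.
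\]
It follows that $E=\overline{\bigcup_nE_n}$ is a compact subset of
$W$, and that the $E_n$ are disjoint and relatively open in $E$.

Take $\Lambda=4$ and $\Gamma(r,t)=r\sigma(5+t)$. Write
$z_n(x)=\Gamma(r_n(x),t_n(x))$, where $r_n=|z_n|$ and
$t_n:E_n\to(1,2)$ are continuous. Define
\[
Sx=\begin{cases}
z_1(x),&x\in E_1,\\
r_n(x)\,\sigma\big(4^{2-n}t_n(x)\big),&x\in E_n,\ n\ge2,\\
|x|\,\sigma(0),&x\in E\setminus\bigcup_nE_n.
\end{cases}
\]
On $E_n$ the difference $Sx-|x|\sigma(0)$ is $O(\e_n+4^{-n})$
uniformly, so $S$ is continuous on $E$. It does not increase the norm.
It has no fixed point, since it strictly decreases the norm on $E_1$
and maps the rest of $E$ into $\Sigma$, which is disjoint from $W$.

Let $T$ be given by Lemma \ref{delay}. By \eqref{release}, $T^n=z_n$
on $E_n$ for all $n\in J$. By induction, $x_n=\hat x_n$ on
$\Omega_\infty$ for every $n$. On this event $|x_{n+1}-x_n|\le\e_n$,
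so $x_n$ converges to a point within $2\e_1\le\eta$ of $x_1$. The
limit is not zero, because $0\in B_1$ and hence $|x_1|\ge4\e_1$.
\end{proof}

We can now state the exact criteria. Say that random weights are
\emph{universal} for a class of admissible systems if, for each system
of the class and each starting point, \eqref{scheme} almost surely
converges strongly to a point of $F$.

\begin{theorem}\label{main}
Let the weights be regular.
\begin{itemize}
\item[(i)] They are universal for all admissible systems if and only
if \eqref{condC} holds.
\item[(ii)] They are universal for all Lipschitz admissible systems if
and only if \eqref{condL} holds.
\end{itemize}
Both equivalences remain true if only test pairs in $\ell_2$ are
considered. If, in addition, the laws of $\alpha_n$ and $\beta_n$ do
not depend on $n$, then:
\begin{itemize}
\item[(iii)] universality for all admissible systems is equivalent to
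universality for test pairs in the Euclidean plane, and holds if and
only if
\[
\bp(a_1=0)>0\quad\text{and}\quad\bp(b_1=0)>0;
\]
\item[(iv)] universality for all Lipschitz admissible systems holds if
and only if
\[
\be\log^+\frac1{a_1+b_1}=\infty,
\]
where $\log^+(1/0)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Assertions (i) and (ii), with their versions for $\ell_2$, follow from
Theorems \ref{convergence} and \ref{hilbert}.

If both probabilities in (iii) are positive, then \eqref{condC} holds.
If $\bp(a_1=0)=0$, apply Theorem \ref{plane} with $J=\bn$ and a
constant starting point, and let $I$ be the identity. If
$\bp(b_1=0)=0$, choose a nonincreasing sequence $s_n\in(0,1]$ with
$\sum\bp(b_n<s_n)<\eta$, and apply Example 1. In either case we obtain
a planar test pair for which the process has a non-fixed limit with
probability at least $1-\eta$.

Finally, put $Y=\log^+(1/(a_1+b_1))$. The series in \eqref{condL} is
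$\sum_n\bp(Y\ge n\log(1/\rho))$, which diverges if and only if
$\be Y=\infty$. This proves (iv).
\end{proof}

{\bf Remark.} Start from any weights allowed in
\cite[Theorem 3.7]{MS}. Independently, replace $\alpha_n$ by
$(1,0,\dots,0)$ with probability $p_n\le1/2$, and $\beta_n$ by
$(1,0,\dots,0)$ with probability $q_n\le1/2$, where $q_n$ is
nonincreasing. These weights are regular. By Theorem \ref{main}, they
repair the closing assertion of \cite{MS} exactly when
$\sum p_nq_{n+1}=\infty$, and the condition is the same for Lipschitz
systems. For $p_n=q_n=\frac12n^{-\gamma}$, $\gamma\ge0$, it reads
$\gamma\le1/2$.

\medskip

{\bf Remark.} The plane in Theorem \ref{plane} cannot be replaced by
the line. Let $T$ be a continuous self-mapping of $[-2,2]$ with
$|Tx|\le|x|$, and let $a_n\in[c,1-c]$ in \eqref{mann}. Then $|x_n|$
decreases to some $d$; suppose that $d>0$. By Lemma \ref{schu},
$T^nx_n-x_n\to0$, so $x_{n+1}-x_n\to0$ and $x_n\to x^*\in\{-d,d\}$.
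Since $|T^nx_n|\le|T^jx_n|\le|x_n|$, we have $|T^jx_n|\to d$ uniformly
for $j\le n$. In particular $T^jx^*\in\{-d,d\}$ for all $j$. For large
$n$, continuity at $\pm d$ and induction on $j$ show that $T^jx_n$ and
$T^jx^*$ have the same sign for all $j\le n$. Hence $T^nx^*=x^*$ for
all large $n$, and so $Tx^*=x^*$.

\medskip

{\bf Remark.} The mapping in Theorem \ref{plane} is only shown to be
continuous. We have not determined the exact criterion in a fixed
finite dimension for Lipschitz systems, or for weights whose laws vary
with $n$.

\begin{thebibliography}{99}

\bibitem{BL} Y. Benyamini, J. Lindenstrauss, {\it Geometric Nonlinear
Functional Analysis}, Vol.~1, Amer. Math. Soc., Providence, 2000.

\bibitem{CO} C.E. Chidume, E.U. Ofoedu, A new iteration process for
approximation of common fixed points for finite families of total
asymptotically nonexpansive mappings, {\it Int. J. Math. Math. Sci.}
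{\bf 2009}, Article ID 615107; corrigendum, arXiv:1011.1522.

\bibitem{CP} P.L. Combettes, J.-C. Pesquet, Stochastic quasi-Fej\'er
block-coordinate fixed point iterations with random sweeping,
{\it SIAM J. Optim.} {\bf 25} (2015), 1221--1248.

\bibitem{D} J. Dugundji, An extension of Tietze's theorem,
{\it Pacific J. Math.} {\bf 1} (1951), 353--367.

\bibitem{Ke} A.S. Kechris, {\it Classical Descriptive Set Theory},
Springer, New York, 1995.

\bibitem{LPW} D.A. Levin, Y. Peres, E.L. Wilmer, {\it Markov Chains
and Mixing Times}, Amer. Math. Soc., Providence, 2009.

\bibitem{Liu} Q. Liu, Iteration sequences for asymptotically
quasi-nonexpansive mapping with an error member of uniform convex
Banach space, {\it J. Math. Anal. Appl.} {\bf 266} (2002), 468--471.

\bibitem{MS} F. Mukhamedov, M. Saburov, On unification of the strong
convergence theorems for a finite family of total asymptotically
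nonexpansive mappings in Banach spaces, arXiv:1005.5072.

\bibitem{N} O. Nikodym, Sur la mesure des ensembles plans dont tous
les points sont rectilin\'eairement accessibles, {\it Fund. Math.}
{\bf 10} (1927), 116--168.

\bibitem{Schu} J. Schu, Iterative construction of fixed points of
asymptotically nonexpansive mappings, {\it J. Math. Anal. Appl.}
{\bf 158} (1991), 407--413.

\bibitem{SU} N. Shahzad, A. Udomene, Approximating common fixed points
of two asymptotically quasi-nonexpansive mappings in Banach spaces,
{\it Fixed Point Theory Appl.} {\bf 2006}, Article ID 18909.

\bibitem{W} D. Williams, {\it Probability with Martingales},
Cambridge Univ. Press, Cambridge, 1991.

\end{thebibliography}

\end{document}
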